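\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\soft}{soft}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\bs A}
\newcommand{\W}{\bs W}
\newcommand{\Z}{\bs Z}
\newcommand{\x}{\bs x}
\newcommand{\y}{\bs y}
\newcommand{\z}{\bs z}
\newcommand{\e}{\bs e}
\newcommand{\g}{\bs g}
\newcommand{\h}{\bs h}
\newcommand{\q}{\bs q}
\newcommand{\vv}{\bs v}
\newcommand{\xs}{\bs x^{\star}}
\newcommand{\xB}{\bs x^{B}}
\newcommand{\hx}{\hat{\bs x}}
\newcommand{\D}{\bs\Delta}
\newcommand{\bxi}{\bs\xi}
\newcommand{\hS}{\hat\Sigma}
\newcommand{\En}{\mathcal E}
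\newcommand{\eps}{\varepsilon}

\title{A Selection-Probability Law for Bagging in\\ Sparse Regression with Gaussian Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bagging the Lasso averages $K$ estimates, each computed from $L\le m$ of the $m$ measurements drawn with replacement. We study how much variance this removes. The noise and the sensing rows are Gaussian, the penalty has its usual size, and the row covariance is arbitrary apart from an upper bound on its diagonal and a lower bound on its spectrum. Let $p_j$ be the probability that one bootstrapped Lasso selects variable $j$. If the effective sparsity is at most $L$ divided by a power of a logarithm, then, up to a negligible remainder, Bagging multiplies the variance of coordinate $j$ by at most $1/K+Cp_j^{1/(1+2L/m)}$. The exponent is sharp. For effective sparsity up to about $L^{2/3}$ we also prove lower bounds. In that range a logarithmically small ratio $L/m$ gives variance $(p_j/K+p_j^2)/m$ up to logarithmic factors, whereas for large $K$ a constant ratio loses a power of $1/p_j$.

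With latent factors and many similar columns, the gain can change the rate of convergence. We find the exact error exponent of optimally penalized Bagging, as a function of $L/m$ and $K$, in an explicit one-factor family. In one member of it, the squared error is $m^{-1/2+o(1)}$ for the tuned Lasso, $m^{-2/3+o(1)}$ for tuned conventional Bagging, and at most $m^{-1+o(1)}$ for Bagging with a reduced ratio.
\end{abstract}

\section{Introduction}
In sparse regression, a signal $\xs\in\R^n$ with few large entries is to be recovered from $\y=\A\xs+\z$, where $\A\in\R^{m\times n}$ is a sensing matrix and $\z$ is noise. The standard estimator is $\ell_1$ minimization, or the Lasso~\cite{lasso}:
\begin{equation}\label{eq:lasso}
\min_{\x}\ \lambda\|\x\|_1+\frac1{2m}\|\y-\A\x\|_2^2 .
\end{equation}

Breiman's Bagging~\cite{bagging} recomputes an estimator on bootstrap samples and averages the results. He argued that it helps when the estimator is unstable. Liu, Chin and Tran~\cite{lct} applied it to \eqref{eq:lasso} with an adjustable bootstrap sample size. In their simulations with few measurements, Bagging beat the tuned Lasso, and smaller bootstrap samples beat full-size ones. Their error bounds pass from the average to the individual estimates by Jensen's inequality, and so do not record the variance that averaging removes. This leaves three questions. Which measure of instability determines the gain? How do the sampling ratio and the number of estimates enter? Can the gain over the tuned Lasso change the rate of convergence?

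Earlier work gives partial answers. B\"uhlmann and Yu~\cite{by} showed in fixed dimension that Bagging smooths thresholding rules. For isotropic designs with $m$ proportional to $n$, the bagged Lasso has been studied by methods of statistical physics~\cite{ok,takahashi} and, for sampling without replacement, rigorously by Koriyama et al.~\cite{koriyama}. They characterize limiting risks by fixed-point equations and observe constant-factor gains numerically. Selection probabilities are central to Bolasso~\cite{bolasso} and stability selection~\cite{mb,ss}, where their squares arise from disjoint half-samples. They also underlie recent work on correlated proxies~\cite{fb} and on reproducibility~\cite{sm}. The theory in that literature concerns the selected set, not the variance of the averaged coefficients.

For the Lasso itself, van de Geer~\cite{vdg} showed under further conditions that bias dominates variance when the largest eigenvalue of the covariance is $o(\log n)$. We therefore leave that eigenvalue unrestricted. A fixed design on which the Lasso is slow for every penalty appears in~\cite{dhl}. For sparse-plus-dense signals, fast rates are known for methods that change the penalty or transform the spectrum of $\A$~\cite{lava,cbm}. We obtain such rates from resampling alone.

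As in~\cite{lct}, \textbf{$L$ is the bootstrap sample size, $m$ the number of measurements and $K$ the number of estimates}. All our results concern Gaussian designs and Gaussian noise.
\textit{(i)} For general covariance and the usual penalty, we bound the variance of every bagged coordinate in terms of its selection probability $p_j$ (Theorem~\ref{th:law}). For effective sparsity up to about $L^{2/3}$ and a logarithmically small ratio, the upper and lower bounds match up to logarithms. One Lasso then has total variance about $\sum_jp_j/m$, and a large ensemble about $\sum_jp_j^2/m$. The first sum is the expected number of selected variables. The second is the expected number selected in both of two independent experiments.
\textit{(ii)} For factor designs in which every column has many near copies, we show that Bagging shrinks the error due to the small entries of the signal (Theorem~\ref{th:factor}). When these entries add up coherently, no choice of penalty removes this error from the Lasso (Theorem~\ref{th:slow}).
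\textit{(iii)} In a one-factor family we find the exact error exponent under optimal tuning (Theorem~\ref{th:exact}).

\section{Method: Bagging in Sparse Regression}\label{sec:method}
The rows of $\A$ are independent $\mathcal N(0,\Sigma)$ vectors, and $\z\sim\mathcal N(0,I_m)$ is independent of $\A$. Other noise levels follow by scaling. Throughout,
\[
\Sigma\succeq I,\qquad \max_j\Sigma_{jj}\le\kappa .
\]
The columns of $\A$ are $\bs a_j$. We write $\|\vv\|_M^2=\vv^TM\vv$, so that $\|\vv\|_2\le\|\vv\|_\Sigma\le\sqrt\kappa\|\vv\|_1$.

Draw $K$ independent multisets $\mathcal I_i$, each consisting of $L\le m$ uniform draws from $\{1,\dots,m\}$. Let $(\cdot)[\mathcal I]$ keep the rows in $\mathcal I$ with multiplicity. Bagging computes
\[
\x_i^B=\argmin_{\x}\ \lambda\|\x\|_1+\frac1{2L}\|\y[\mathcal I_i]-\A[\mathcal I_i]\x\|_2^2,
\qquad \xB=\frac1K\sum_{i=1}^K\x_i^B .
\]
The penalty $\lambda>0$ is deterministic. For almost every $\A$, the minimizers are unique for all $\y$, and their active columns are linearly independent~\cite{unique}.

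Write $\hx,\hx'$ for the estimates from two independent bootstrap samples, and put
\[
\bar{\x}=\E[\hx\mid\A,\z],\qquad p_j=\PP\{\hat x_j\ne0\}.
\]
Probabilities refer to both the data and the resampling. Conditional independence gives $\E\bar x_j^2=\E\hat x_j\hat x_j'$. It also shows that the $j$th coordinate of $\xB$ satisfies, for every real $a$,
\begin{equation}\label{eq:K}
\E(x^B_j-a)^2=\tfrac1K\E(\hat x_j-a)^2+\big(1-\tfrac1K\big)\E(\bar x_j-a)^2
\ge\max\big\{\tfrac1K\E(\hat x_j-a)^2,\ \E(\bar x_j-a)^2\big\}.
\end{equation}
We use the parameters
\[
\rho=\frac Lm,\quad \gamma=\frac{\rho}{1+\rho},\quad
\theta=\frac{1-\gamma}{1+\gamma}=\frac1{1+2\rho},\quad
\ell=\log(mn),\quad \delta=\sqrt{\frac\ell L},\quad \omega=\frac{\delta}{\ell}.
\]
Fix a set $S$ of $s\ge1$ coordinates. Write $\xs=\x_0+\e$, with $\x_0$ supported on $S$ and $\e$ on $S^c$.

\begin{assumption}\label{as}
The penalty is $\lambda=C_0\delta$, with $C_0$ a sufficiently large constant depending on $\kappa$. Moreover $\|\xs\|_1\le mn$ and
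\[
\En:=s\lambda^2+\lambda\|\e\|_1\le\ell^{-8}.
\]
\end{assumption}
The quantity $\En$ is the classical bound on the squared error of one Lasso. We call $k=L\En$ the \emph{effective sparsity}. It equals $C_0^2s\ell$ when $\e=0$. The assumption implies $L\ge\ell^9$.

Positive constants $c,C$ may change from line to line and depend on $\kappa$ and $C_0$. We always take $m$ larger than such a constant. The symbol $\eps$ denotes a quantity bounded by a negative power of $mn$, where the power can be made as large as needed by enlarging the constants, $C_0$ included. An event holds \emph{w.h.p.} if it fails with probability $\eps$. This notion survives polynomially many union bounds, conditioning (outside a set of probability $\eps$, by Markov's inequality), and changes of measure whose density has polynomially bounded second moment. Comparing objective values gives $\|\hx\|_1\le\|\xs\|_1+\|\z\|_\infty^2/(2\lambda)$. Hence exceptional events contribute only $\eps$ to moments of $\hx$ whenever $\lambda\ge1/m$ and $\|\xs\|_1\le mn$.

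\section{Preliminaries}
We collect three Gaussian inequalities, the concentration of bootstrap weights, and basic properties of a single bootstrapped Lasso.

\subsection{Gaussian Inequalities}
Let $Q$ be the standard normal upper tail. Completing the square gives $Q(t-\beta)\ge Q(t)e^{t\beta-\beta^2/2}$ for $\beta\ge0$.

\emph{Isoperimetry}~\cite{ledoux}. Let $f$ be a $\Lambda$-Lipschitz function of a standard Gaussian vector. If $\PP\{f>a\}\ge Q(t)$, then $\PP\{f>a-\Lambda\beta\}\ge Q(t-\beta)$ for $\beta\ge0$. In particular, $f$ is w.h.p.\ within $C\Lambda\sqrt\ell$ of its median. Recall that a real Lipschitz function on a subset extends to the whole space with the same constant.

\emph{Hypercontractivity}~\cite{nelson}. Let $X,X'$ be jointly Gaussian standard vectors with $\E X'X^T=aI$, where $0\le a\le\gamma'\le1$. Then $\E f(X)f'(X')\le\|f\|_{L^{1+\gamma'}}\|f'\|_{L^{1+\gamma'}}$ for any two nonnegative functions $f,f'$.

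\emph{Restricted eigenvalues}~\cite{rwy}. If $X$ has $M$ independent $\mathcal N(0,\Sigma)$ rows, then with probability at least $1-Ce^{-cM}$, for all $\vv$,
\[
\|X\vv\|_2/\sqrt M\ge\tfrac14\|\vv\|_\Sigma-9\sqrt{\kappa\log(n)/M}\,\|\vv\|_1 .
\]

\subsection{Bootstrap Weights}
Let $\W=\operatorname{diag}(w_1,\dots,w_m)$ contain the multiplicities of the rows in a bootstrap sample. Put $\tau=\|\W\z\|_2/L$ and $\q=\W\z/\|\W\z\|_2$. Define $\W',\q'$ in the same way from a second sample. For $w\ge1$, let $m_w$ be the number of rows of weight $w$, and let $R_w$ be the Euclidean norm of $\z$ on these rows.

\begin{lemma}\label{lem:w}
If $L\ge\ell^9$, the following hold w.h.p.
\begin{enumerate}
\item[(a)] $\max_iw_i\le C\ell$, $\sum_iw_i^2\le3L$, and at least $L/2$ weights are nonzero.
\item[(b)] $\z^T\W\z/L=1+O(1/\ell)$ and $L\tau^2=1+\rho+O(1/\ell)$.
\item[(c)] For each $w\ge1$, both $\sqrt{m_w}$ and $R_w$ are within $C\sqrt\ell$ of a deterministic number.
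\item[(d)] $0\le\langle\q,\q'\rangle\le\gamma+C/\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
The weights are independent Poisson$(\rho)$ variables conditioned to have sum $L$, an event of probability at least $c/\sqrt L$. So we may take them to be independent Poisson variables. Then w.h.p.\ all $w_i,w_i',z_i^2$ are at most $C\ell$. The sums of
\[
1\{w_i>0\},\quad w_i^2,\quad w_iz_i^2,\quad w_i^2z_i^2,\quad w_iw_i'z_i^2
\]
have means $m(1-e^{-\rho})\ge0.6L$, $L(1+\rho)$, $L$, $L(1+\rho)$ and $L\rho$, and variances $O(L)$. After truncation, Bernstein's inequality bounds their deviations by $C(\sqrt{L\ell}+\ell^4)=O(L/\ell)$. This proves (a), (b) and (d). For (c), $m_w$ is binomial, and given $\W$ the variable $R_w^2$ is chi-square with $m_w$ degrees of freedom.
\end{proof}

\subsection{Error and Support of One Estimate}
Put $\hS=\A^T\W\A/L$, $\bxi=\A^T\W\z/L$ and $\D=\hx-\xs$. The estimate minimizes $\frac12\|\x-\xs\|_{\hS}^2-\langle\bxi,\x\rangle+\lambda\|\x\|_1$, so
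\[
\g:=\bxi-\hS\D\in\lambda\,\partial\|\hx\|_1 .
\]
Equivalently, $\hat x_j=\soft(u_j)$, where $u_j=\hat x_j+g_j$ and $\soft(u)=\operatorname{sign}(u)(|u|-\lambda)_+$.

Combine Lemma~\ref{lem:w} with Bernstein's inequality, and apply the restricted eigenvalue bound to the distinct sampled rows. This gives, w.h.p.,
\begin{equation}\label{eq:re}
\|\bxi\|_\infty+\max_{j,l}|\hS_{jl}-\Sigma_{jl}|\le C\delta,\qquad
\|\vv\|_\Sigma\le C\|\vv\|_{\hS}+C\delta\|\vv\|_1\quad\text{for all }\vv,
\end{equation}
with $C$ independent of $C_0$. Since $\delta^2k=\ell\En$ is small, it follows that
\begin{equation}\label{eq:sre}
\|\vv\|_2\le\|\vv\|_\Sigma\le C\|\vv\|_{\hS}\quad\text{whenever }\|\vv\|_0=O(k).
\end{equation}

The error bound in the next lemma is standard~\cite{brt}. Bellec and Zhang~\cite{bz} used Stein's formula to bound the expected support size without an upper eigenvalue condition. We need a tail bound, which we obtain by a change of variables.

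\begin{lemma}\label{lem:reg}
Under Assumption~\ref{as}, w.h.p.
\begin{equation}\label{eq:reg}
\|\D\|_\Sigma^2+\|\D\|_{\hS}^2+\lambda\|\D\|_1\le C\En,\qquad\|\hx\|_0\le Ck .
\end{equation}
\end{lemma}
\begin{proof}
Since $C_0$ is large, \eqref{eq:re} implies
\begin{equation}\label{eq:noise}
\langle\bxi,\vv\rangle\le\tfrac\lambda2\|\vv\|_1+\sqrt\En\,\|\vv\|_\Sigma\quad\text{for all }\vv .
\end{equation}
The last term is needed only in Section~\ref{sec:ex}. Let $Y=\|\D\|_{\hS}^2+\lambda\|\D\|_1$. Comparing the objective at $\hx$ and $\xs$ gives
\[
Y\le2\sqrt\En\|\D\|_\Sigma+4\lambda\|\D_S\|_1+4\lambda\|\e\|_1\le6\sqrt\En\|\D\|_\Sigma+4\En .
\]
By \eqref{eq:re}, $\|\D\|_\Sigma\le C(\sqrt Y+Y)$. As $\En$ is small, we get $Y\le C\En$ and the first claim.

For the second, fix $\W$ and $\A$ and discard the unsampled rows. W.h.p.\ all columns then have norm at most $C\sqrt L$. Let $H$ be the set of $\z$ for which
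\[
\|\hx_{S^c}\|_1\le R:=C\En/\lambda,\qquad\|\A^T\z\|_\infty\le C\sqrt{L\ell}.
\]
It contains $\z$ w.h.p. Put $\eta=\delta/R\le1$ and $T(\z)=\z+\eta\A\hx_{S^c}(\z)$. The Lasso solution for the noise $T(\z)$ is $\hx+\eta\hx_{S^c}$, because the residual and the signs are unchanged. This solution determines $\hx$, so $T$ is injective.

On each polyhedron where the support $J$ and the signs are constant, $\hx_J$ is affine in $\z$ with derivative $(\A_J^T\W\A_J)^{-1}\A_J^T\W$. This matrix is a left inverse of $\A_J$. By Sylvester's determinant identity, $T$ has Jacobian $(1+\eta)^{|J\setminus S|}$. On $H$,
\[
\|T(\z)\|_2^2-\|\z\|_2^2\le C\eta R\sqrt{L\ell}+C\eta^2R^2L\le C\ell .
\]
Since $T(H)$ has Gaussian measure at most one, $\E_{\z}[(1+\eta)^{|J\setminus S|}1_H]\le e^{C\ell}$. Markov's inequality gives $|J\setminus S|\le C\ell/\eta\le Ck$ w.h.p. Finally, $s\le k$.
\end{proof}

The same derivative shows that moving $\z$ in the direction $\bs a_j$ changes $\hat x_j$ at rate $1\{j\in J\}$. Gaussian integration by parts therefore gives a coordinatewise form of the degrees-of-freedom formula~\cite{zht}. For every $\lambda>0$,
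\begin{equation}\label{eq:stein}
p_j=\E[\langle\bs a_j,\z\rangle\hat x_j],\qquad\text{hence}\qquad
\Var\bar x_j\ge\frac{p_j^2}{\kappa m},\quad\Var\hat x_j\ge\frac{p_j^2}{\kappa L}.
\end{equation}
The two bounds follow by Cauchy--Schwarz. For the last one, restrict the inner product to the distinct sampled rows. Lemma~\ref{lem:reg} and \eqref{eq:stein} also hold for \eqref{eq:lasso}, with $\W=I$ and $L=m$.

\section{Theoretical Results for the Sampling Ratio $L/m$ and the Number of Estimates $K$}

\subsection{Variance and Noisy Recovery}
The main theorem needs no structure in $\Sigma$ beyond the bounds of Section~\ref{sec:method}.

\begin{theorem}[Bagging: selection-probability law]\label{th:law}
Under Assumption~\ref{as}, the following inequalities hold for every $j$, each up to an additive error $(mn)^{-10}$.

(a) With $\theta=1/(1+2L/m)$,
\[
\Var x_j^B\le\Big(\frac1K+Cp_j^\theta\Big)\Var\hat x_j,\qquad
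\E(x_j^B)^2\le\Big(\frac1K+Cp_j^\theta\Big)\E\hat x_j^2 .
\]

(b) If in addition $k\le L^{2/3}/\ell^2$, then
\[
\frac{cp_j}{\ell L}\le\Var\hat x_j\le\frac{C\ell p_j}{L},\qquad
\Var x_j^B\ge c\Big(\frac{p_j}{\ell KL}+\frac{p_j^{\,2-cL/m}}{m}\Big).
\]
\end{theorem}

To pass from variance to recovery error, consider a \emph{factor design}
\begin{equation}\label{eq:factor}
\bs a_j=\bs F\bs b_j+d_j\bs\phi_j,\qquad d_j\ge1 .
\end{equation}
Here $\bs F\in\R^{m\times r}$ and $\bs\phi_1,\dots,\bs\phi_n\in\R^m$ have independent standard normal entries. The loadings $\bs b_j$ are the rows of a matrix $\bs B$, so $\Sigma=\bs B\bs B^T+\operatorname{diag}(d_j^2)$. We call $l$ a \emph{twin} of $j$ if $\|\bs b_j-\bs b_l\|_2+|d_j-d_l|\le1/\ell$. Twins have nearly the same parameters but independent individual parts. The algorithm is told none of this structure.

\begin{theorem}[Bagging: error bound for factor designs]\label{th:factor}
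Let Assumption~\ref{as} and \eqref{eq:factor} hold. Suppose that $\|\e\|_\infty\le\omega$, that $\|\h\|_2\le\kappa\|\bs B\h\|_\infty$ for all $\h\in\R^r$, and that every column has at least $N$ twins. Then, with $C$ depending also on $r$,
\[
\E\|\xB-\xs\|_\Sigma^2\le C\Big[s\lambda^2+\|\e\|_2^2+\En\Big(\frac1K+\Big(\frac kN\Big)^{\theta}+\En\Big)\Big].
\]
\end{theorem}

The term $\lambda\|\e\|_1$ in the classical bound is thus multiplied by a factor that can be polynomially small. The next result shows that tuning $\lambda$ cannot have this effect when $\|\e\|_\Sigma$ is comparable to $\|\e\|_1$ and $s$ is small.

\begin{theorem}[Lower bound for every penalty]\label{th:slow}
Suppose only the model of Section~\ref{sec:method}, without Assumption~\ref{as}, and let $\ell\le m$. For all $\lambda>0$, $L$ and $K$,
\[
\E\|\xB-\xs\|_\Sigma^2+\|\e\|_2^2\ge c\min\Big\{\frac{\|\e\|_\Sigma^2}{s},\ \frac{\|\e\|_\Sigma}{K\sqrt{m\ell}}\Big\}.
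\]
The same bound with $K=1$ holds for $\ell_1$ minimization.
\end{theorem}

\subsection{Proof of Theorem~\ref{th:law}}
Two bootstrap samples share whole rows, so hypercontractivity does not apply to them directly. We show that, to accuracy $\omega$, the variable $u_j$ depends on the design only through $\A^T\q$. For two samples, these vectors have correlation about $\gamma$. Using hypercontractivity to separate the optimizers of two correlated Gaussian problems is familiar from the theory of chaos~\cite{chatterjee}.

Call $(\hS,\bxi)$ \emph{regular} if the solution is unique and \eqref{eq:re} and \eqref{eq:reg} hold. Call $(\W,\z)$ \emph{typical} if it satisfies Lemma~\ref{lem:w}(a)--(c) and regularity holds w.h.p.\ conditionally on it. The pair $(\W,\z)$ is typical w.h.p. Write $\A=\Z\Sigma^{1/2}$, with $\Z$ standard Gaussian.

\begin{lemma}\label{lem:stab}
Let Assumption~\ref{as} hold and fix $j$.
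\begin{enumerate}
\item[(a)] Fix a typical $(\W,\z)$. If $\Z$ and $\Z+\bs H$ both give regular pairs, their values of $u_j$ differ by at most
\[
CL^{-1/2}\|\bs H^T\q\|_2+C\delta\sqrt\En\,\|\bs H\|_F .
\]
\item[(b)] Let $(\W,\z)$ and $(\W',\z')$ be typical. Suppose that $\W=\W'$ or that $k\le L^{2/3}/\ell^2$. Then the two conditional laws of $u_j$ can be coupled so that the values differ by at most $\omega$ w.h.p.
\item[(c)] For $0<b\le\delta$, replacing $\z$ by $\z\pm b\bs a_j$ increases $\pm u_j$ by at least $cb$ w.h.p. Consequently, for each constant $C_1$ there is a constant $C$ such that, for all real $a$,
\begin{equation}\label{eq:anti}
\PP\{\pm u_j>a-C_1\omega\}\le C\,\PP\{\pm u_j>a\}+\eps .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Consider two regular pairs, marking the second by primes. Put $\vv=\D'-\D$ and
\[
\bs E=\bxi'-\bxi-(\hS'-\hS)\D',\qquad
\|\bs E\|_*=\sup\{\langle\bs E,\bs t\rangle:\|\bs t\|_0\le Ck,\ \|\bs t\|_{\hS}\le1\}.
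\]
Then $\g'-\g=\bs E-\hS\vv$. Monotonicity of the subdifferential gives $\langle\g'-\g,\vv\rangle\ge0$, so $\|\vv\|_{\hS}\le\|\bs E\|_*$. By \eqref{eq:sre} and $\hS_{jj}\le C$,
\begin{equation}\label{eq:pert}
|u_j'-u_j|\le|v_j|+|E_j|+|(\hS\vv)_j|\le C\|\bs E\|_* .
\end{equation}

(a) Let $\bs t$ be as in the supremum, so that $\|\bs t\|_\Sigma\le C$. We have $\langle\bxi'-\bxi,\bs t\rangle=\tau\q^T\bs H\Sigma^{1/2}\bs t$ and
\[
L\,\bs t^T(\hS'-\hS)\D'=\langle\W\A\bs t,\bs H\Sigma^{1/2}\D'\rangle+\langle\bs H\Sigma^{1/2}\bs t,\W\A'\D'\rangle .
\]
Here $\|\W\A\bs t\|_2^2\le C\ell L$, $\|\W\A'\D'\|_2^2\le C\ell L\En$ and $\|\D'\|_\Sigma^2\le C\En$. Now apply \eqref{eq:pert}.

(b) Rotate the rows of each weight class so that its noise lies in its first row. Given $(\W,\z)$, the pair $(\hS,\bxi)$ then has the law of
\[
\Big(\frac1L\sum_ww\sum_{i\le m_w}\bs r_{w,i}\bs r_{w,i}^T,\ \ \frac1L\sum_wwR_w\bs r_{w,1}\Big),
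\]
with independent $\bs r_{w,i}\sim\mathcal N(0,\Sigma)$. Use the same vectors for both pairs. Only weights $w\le C\ell$ occur, so Lemma~\ref{lem:w}(c) gives $\|\bxi'-\bxi\|_\infty\le C\ell^{5/2}/L$ w.h.p. Hence
\[
\|\bxi'-\bxi\|_*\le C\sqrt k\,\ell^{5/2}/L=C\ell^3\sqrt\En\,\omega=o(\omega).
\]
This settles the case $\W=\W'$.

Otherwise $\hS'-\hS$ involves $M\le C\ell\sqrt{L\ell}$ of the vectors $\bs r_{w,i}$. Apply the Gaussian operator norm bound on each subspace spanned by $\xs$ and $Ck$ coordinate vectors, and take a union bound. W.h.p.\ these $M$ vectors satisfy $\sum\langle\bs r_{w,i},\bs t\rangle^2\le C(M+k\ell)\|\bs t\|_\Sigma^2$ on all such subspaces. By Cauchy--Schwarz,
\[
\|(\hS'-\hS)\D'\|_*\le C\ell(M+k\ell)\sqrt\En/L\le C\ell^3\sqrt\En\,\omega+C\ell^2\En^{3/2}.
\]
This is $o(\omega)$ because $\En\le L^{-1/3}\ell^{-2}$.

(c) We treat the plus sign; the other is the same. On the distinct sampled rows, the shift has likelihood ratio $\exp(b\langle\bs a_j,\z\rangle-b^2\|\bs a_j\|_2^2/2)$. Its second moment is at most $e^{2\kappa Lb^2}\le(mn)^{2\kappa}$, so the shifted pair is regular w.h.p.

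Let $\bs 1_j$ be the $j$th coordinate vector. Now $\g'-\g=\hS(b\bs 1_j-\vv)$. Monotonicity and \eqref{eq:sre} give
\[
b(g_j'-g_j)\ge\|b\bs 1_j-\vv\|_{\hS}^2\ge c(b-v_j)^2 .
\]
If $g_j'>g_j$, then $v_j\ge0$ by monotonicity in coordinate $j$. Otherwise $v_j=b$. In both cases $u_j'-u_j\ge v_j+c(b-v_j)^2/b\ge c'b$.

For \eqref{eq:anti}, take $b=C_1\omega/c'$. The likelihood ratio is then w.h.p.\ at most $\exp(Cb\sqrt{L\ell})$, which is a constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:law}(a)]
Fix a typical $(\W,\z)$. The vector $\Z^T\q$ is independent of $(I-\q\q^T)\Z$. Let $f(\Z^T\q)$ be the conditional median of $u_j$ given $\W,\z,\Z^T\q$, truncated at $\pm(mn)^2$. With $\Z^T\q$ fixed, Lemma~\ref{lem:stab}(a) says that $u_j$ agrees on the regular set with a $C\delta\sqrt\En$-Lipschitz function. Since $\delta\sqrt{\En\ell}=o(\omega)$, concentration gives $|u_j-f|\le\omega$ w.h.p. Thus $\varphi=(|f|-\lambda+\omega)_+$ satisfies, w.h.p.,
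\[
|\hat x_j|\le\varphi(\Z^T\q)\le(|u_j|-\lambda+2\omega)_+ .
\]

Put $Y=(|u_j|-\lambda+3\omega)_+$ and $\gamma'=\gamma+C/\ell$. Apply Lemma~\ref{lem:stab}(b) with equal weights, and average over $\z'$. For $(\W,\z)$ outside a set of probability $\eps$, this gives
\begin{equation}\label{eq:norm}
\|\varphi\|_{L^{1+\gamma'}}\le\E[Y^{1+\gamma'}\mid\W]^{1/(1+\gamma')}+\eps .
\end{equation}

Now condition on $\z$ and two independent weight matrices $\W,\W'$. The vectors $\Z^T\q$ and $\Z^T\q'$ have cross-covariance $\langle\q,\q'\rangle I$. By Lemma~\ref{lem:w}(d), hypercontractivity applies with exponent $1+\gamma'$. The right side of \eqref{eq:norm} does not involve $\z$, so its two copies are independent. Jensen's and H\"older's inequalities give
\[
\E|\hat x_j\hat x_j'|\le\|Y\|_{L^{1+\gamma'}}^2+\eps\le\PP\{Y>0\}^{\frac{1-\gamma'}{1+\gamma'}}\,\E Y^2+\eps .
\]
By \eqref{eq:anti},
\begin{equation}\label{eq:Y}
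p_j\le\PP\{Y>0\}\le C\,\PP\{|\hat x_j|>\omega\}+\eps\le Cp_j+\eps .
\end{equation}
As $Y\le|\hat x_j|+3\omega1\{Y>0\}$, this also yields $\E Y^2\le C\E\hat x_j^2+\eps$.

The exponent above is at least $\theta-C/\ell$. Moreover $p^{-C/\ell}$ is bounded when $p$ exceeds any fixed negative power of $mn$. Therefore
\[
\E\bar x_j^2\le Cp_j^\theta\,\E\hat x_j^2+\eps ,
\]
and \eqref{eq:K} gives the second-moment bound. If $p_j\le1/2$, then $(\E\hat x_j)^2\le p_j\E\hat x_j^2$ implies $\E\hat x_j^2\le2\Var\hat x_j$, which gives the variance bound. If $p_j>1/2$, that bound follows from $\Var\bar x_j\le\Var\hat x_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:law}(b)]
\emph{One estimate.} Given a typical $(\W,\z)$, the variable $u_j$ agrees on the regular set with a $\Lambda$-Lipschitz function of $\Z$, where $\Lambda=C/\sqrt L$. By concentration and Lemma~\ref{lem:stab}(b), there is a deterministic $\mu_j$ with $|u_j-\mu_j|\le C\delta$ w.h.p.

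If $|\mu_j|\le\lambda+C\delta$, then $|\hat x_j|\le2C\delta$ w.h.p. Otherwise $p_j\ge1/2$. In both cases $\Var\hat x_j\le C\delta^2p_j+\eps$. For the lower bound, use \eqref{eq:stein} if $p_j>1/2$. If $p_j\le1/2$, then \eqref{eq:Y} gives $2\Var\hat x_j\ge\E\hat x_j^2\ge c\omega^2p_j-\eps$.

\emph{The ensemble.} By \eqref{eq:K}, it remains to prove $\Var\bar x_j\ge cp_j^{2-c\rho}/m$. We may assume $p_j\ge(mn)^{-10}$. We also assume $\PP\{u_j>\lambda\}\ge p_j/2$, the other sign being symmetric. Define $t$ by $Q(t)=p_j/4$, so that $c\log(1/p_j)\le t^2\le C\ell$. If $\rho t^2\le1$, then \eqref{eq:stein} suffices.

Otherwise put $\beta=\eta\rho t$, with $\eta$ a small constant. By Lemma~\ref{lem:stab}(b), every typical pair satisfies $\PP\{u_j>\lambda-\omega\mid\W,\z\}\ge p_j/3$. Isoperimetry gives
\[
\PP\{u_j>\lambda-\omega-\Lambda\beta\}\ge Q(t-\beta)-\eps .
\]
Apply Lemma~\ref{lem:stab}(c) with $cb=2\Lambda\beta+\omega$; we have $b\le\delta$ when $\eta$ is small. Outside an event of probability $\eps$, the shift does not decrease $\hat x_j$, and on the displayed event it increases $\hat x_j$ by at least $\Lambda\beta$. So it increases $\E\bar x_j$ by at least $\Lambda\beta Q(t-\beta)/2$.

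On all $m$ rows, the likelihood ratio of the shift has second moment at most $e^{2\kappa mb^2}$, and
\[
mb^2\le C\beta^2/\rho+C/(\rho\ell)\le C\eta^2\rho t^2+C .
\]
The increase in the mean is the covariance of $\bar x_j$ with this likelihood ratio. Use Cauchy--Schwarz, as in the Hammersley--Chapman--Robbins bound, together with $\Lambda^2\beta^2\ge c\eta^2/m$:
\[
\Var\bar x_j\ge c\Lambda^2\beta^2Q(t-\beta)^2e^{-C\eta^2\rho t^2}
\ge\frac{c\eta^2p_j^2}{m}\,e^{(2\eta-C\eta^2)\rho t^2}.
\]
For small $\eta$, this is at least $cp_j^{2-c\rho}/m$.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:factor} and~\ref{th:slow}}
In a factor design, put $\zeta_j=\langle\bs\phi_j,\q\rangle$ and $\h=\bs F^T\W(\y-\A\hx)/L$. Given $(\W,\z)$, the $\zeta_j$ are independent standard normal variables. We describe each coordinate by leaving its column out, a device used for the Lasso in~\cite{jm}.

\begin{lemma}\label{lem:cav}
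Under Assumption~\ref{as} and \eqref{eq:factor}, w.h.p.\ there are numbers $\nu_j=d_j^2+o(1)$ such that, uniformly in $j$,
\begin{equation}\label{eq:cav}
g_j=\langle\bs b_j,\h\rangle+\tau d_j\zeta_j-\nu_j\Delta_j+O(\omega).
\end{equation}
In particular, whenever $|x_j^\star|\le\omega$,
\begin{equation}\label{eq:soft}
\nu_j\hat x_j=\soft\big(\langle\bs b_j,\h\rangle+\tau d_j\zeta_j+O(\omega)\big).
\end{equation}
\end{lemma}
\begin{proof}
By definition, $g_j=\langle\bs b_j,\h\rangle+\tau d_j\zeta_j-d_j\bs\phi_j^T\W\A\D/L$. Let $\D^{(j)}$ be the error of the Lasso with coordinate $j$ frozen at $x_j^\star$. This is the problem with column $j$ deleted, so Lemma~\ref{lem:reg} applies to it. Also, $\W\A\D^{(j)}$ is independent of $\bs\phi_j$. Hence w.h.p.
\[
|\bs\phi_j^T\W\A\D^{(j)}|/L\le C\ell\sqrt{\En/L}\le\omega .
\]

Put $\vv=\D-\D^{(j)}$, so that $v_j=\Delta_j$ and $\|\vv\|_0\le Ck$. Monotonicity in the coordinates other than $j$ gives $\|\vv\|_{\hS}^2\le v_j(\hS\vv)_j$. Thus $\|\vv\|_{\hS}\le C|\Delta_j|$, and $\|\vv\|_1\le C\sqrt k|\Delta_j|$ by \eqref{eq:sre}. Bernstein's inequality gives $\|\A^T\W\bs\phi_j/L-d_j\bs1_j\|_\infty\le C\delta$ w.h.p. Therefore
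\[
\bs\phi_j^T\W\A\vv/L=\big(d_j+O(\delta\sqrt k)\big)\Delta_j .
\]
Since $\delta\sqrt k=o(1)$, this proves \eqref{eq:cav}. For \eqref{eq:soft}, use $\nu_j\hat x_j=\soft(\nu_j\hat x_j+g_j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:factor}]
If $N=O(k)$, the result follows from Lemma~\ref{lem:reg} and convexity. So let $N/k$ exceed a large constant. The pointwise statements below hold w.h.p.

Every column has a twin $l\notin S$ with $\hat x_l=0$. For this twin, \eqref{eq:cav} gives $|\langle\bs b_l,\h\rangle|\le C\lambda$. Thus $\|\bs B\h\|_\infty\le C\lambda+\|\h\|_2/\ell$, and so $\|\h\|_2\le C\lambda$. Now \eqref{eq:cav} gives $\|\D\|_\infty\le C\lambda$. The entries of $\bs F^T\W\z/L$ and of $\bs F^T\W\A/L-\bs B^T$ are $O(\delta)$. Hence
\[
\|\bs B^T\D\|_2\le\|\h\|_2+C\delta(1+\|\D\|_1)\le C(\lambda+\En).
\]
By convexity, the factor part and the coordinates in $S$ contribute at most $C(s\lambda^2+\En^2)$ to the error of $\xB$.

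Next let $j\notin S$. If $\hat x_j>0$, then by \eqref{eq:soft} every twin $l\notin S$ with $\zeta_l\ge\zeta_j+C/\sqrt\ell$ is also selected. At most $Ck$ variables are selected in all. Choose $t$ with $NQ(t)=C'k$, where $C'$ is a large constant. Since $k\ge\ell$ and $s\le N/2$, Chernoff's bound shows that more than $Ck$ twins outside $S$ have $\zeta_l\ge t$. Hence $\hat x_j>0$ forces $\zeta_j\ge t-C/\sqrt\ell$. The negative sign is symmetric, and $t\le C\sqrt\ell$. It follows that
\[
p_j\le2Q(t-C/\sqrt\ell)+\eps\le Ck/N .
\]
Finally, $\E\|\hx_{S^c}\|_2^2\le C\En$, because $\|\e\|_2^2\le\omega\|\e\|_1\le\En$. Theorem~\ref{th:law}(a) gives
\[
\E\|\xB_{S^c}-\e\|_2^2\le2\|\e\|_2^2+C\En\big(1/K+(k/N)^\theta\big).
\]
Adding the contributions proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:slow}]
Let $R$ be the left side of the claim. Put $\vv=\xB-\x_0$ and $M=s+K\sum_jp_j$. Then $\E\|\vv\|_0\le M$ and $\E\|\vv\|_2^2\le2R$. Since $\|\vv\|_1^2\le\|\vv\|_0\|\vv\|_2^2$,
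\[
\|\e\|_\Sigma\le\sqrt R+\sqrt\kappa\,\E\|\vv\|_1\le C\sqrt{MR}.
\]
If $M\le2s$, we are done. Otherwise use \eqref{eq:stein}, Cauchy--Schwarz, and the fact that $\|\A^T\z\|_\infty\le C\sqrt{m\ell}$ w.h.p.:
\[
\frac M{2K}\le\sum_jp_j=\E\langle\A^T\z,\vv\rangle
\le\Big(2R\,\E\big[\|\A^T\z\|_\infty^2\|\vv\|_0\big]\Big)^{1/2}\le C\sqrt{m\ell MR}.
\]
So $M\le CK^2m\ell R$, and $\|\e\|_\Sigma\le CK\sqrt{m\ell}\,R$.
\end{proof}

\subsection{Choosing the Parameters from the Theory}
Take $L=\lceil m/\ell\rceil$. Under the conditions of Theorem~\ref{th:law}(b), and up to $O((mn)^{-10})$,
\[
\frac cm\Big(\frac{p_j}K+p_j^2\Big)\le\Var x_j^B\le\frac{C\ell^2}m\Big(\frac{p_j}K+p_j^2\Big).
\]
Up to logarithms, more estimates help coordinate $j$ until $K$ reaches $1/p_j$. By \eqref{eq:stein}, no ratio brings the variance below $p_j^2/(\kappa m)$. By Theorem~\ref{th:law}(b), a constant ratio stays above this level by a power of $1/p_j$. In each comparison, $p_j$ is the selection probability for the ratio in use. The cost of the reduced ratio in Theorem~\ref{th:factor} is a factor $\ell$ in $\lambda^2$.

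The twin condition holds for many random loadings. Let the $(\bs b_j,d_j)$ be independent draws from a density on a fixed convex body in $\R^r\times[1,\infty)$, bounded below on that body. Let $m\le n\le m^{O(1)}$. Chernoff's bound shows that, with probability tending to one, the design conditions of Theorem~\ref{th:factor} hold with $N\ge cn/\ell^{r+1}$.

For such loadings, suppose that $s=m^{o(1)}$, $\|\xs\|_1\le mn$, $\|\e\|_\infty=O(1/n)$ and $\|\e\|_\Sigma\ge c$. A tail of this kind arises when the factors also act directly on $\y$~\cite{cbm}. By Theorem~\ref{th:slow}, the Lasso has squared prediction error at least $m^{-1/2-o(1)}$ for every $\lambda$. By Theorem~\ref{th:factor}, Bagging with $L=\lceil m/\ell\rceil$ and $K\ge\sqrt m$ has error at most $m^{-1+o(1)}$. Theorem~\ref{th:slow} also shows that this rate requires $K\ge m^{1/2-o(1)}$.

\section{An Exact Comparison of Bagging and $\ell_1$ Minimization}\label{sec:ex}
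The experiments of~\cite{lct} give every method the penalty with the best average performance. We make this comparison analytically in a correlated model. Fix $\alpha\in(1/2,1]$. Let $n=2m$, $N=\lfloor m^\alpha\rfloor$ and $G=\{1,\dots,N\}$, and let $\bs1_G$ be the indicator vector of $G$. Take
\begin{equation}\label{eq:ex}
\Sigma=I+\bs1_G\bs1_G^T,\qquad\xs=\bs1_n+\bs1_G/N .
\end{equation}
The signal has one unit entry, in the last coordinate, and a group of small entries on correlated columns. For $\alpha<1$ it has $o(m)$ nonzero entries.

\begin{theorem}[Exact exponent under optimal tuning]\label{th:exact}
In model \eqref{eq:ex}, fix $\rho\in(0,1]$ and $\beta\ge0$, and let $L=\lceil\rho m\rceil$ and $K=\lceil m^\beta\rceil$. In both norms $\|\cdot\|_2$ and $\|\cdot\|_\Sigma$, as $m\to\infty$,
\[
\inf_{\lambda>0}\E\|\xB-\xs\|^2=m^{-\frac12-\min\left\{\beta,\ \frac{\alpha-1/2}{1+2\rho}\right\}+o(1)} .
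\]
For $\ell_1$ minimization the infimum is $m^{-1/2+o(1)}$. For Bagging with $L=\lceil m/\ell\rceil$ and $K\ge\sqrt m$ it is at most $m^{-\alpha+o(1)}$.
\end{theorem}

\begin{table}[h]
\centering
\caption{Tuned performance in model \eqref{eq:ex} with $\alpha=1$ and $K\ge\sqrt m$, to leading order. The recovered SNR is $10\log_{10}(\|\xs\|_2^2/\mathrm{MSE})$.}
\label{tb}
\begin{tabular}{lcc}
\toprule
Method & Mean squared error & Recovered SNR (dB)\\
\midrule
$\ell_1$ minimization & $m^{-1/2}$ & $5\log_{10}m$\\
Conventional Bagging, $L/m=1$ & $m^{-2/3}$ & $(20/3)\log_{10}m$\\
Bagging, $L/m=1/2$ & $m^{-3/4}$ & $7.5\log_{10}m$\\
Bagging, $L/m=1/\ell$ & at most $m^{-1}$ & at least $10\log_{10}m$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tb} lists some cases. The theorem also shows that $\theta$ in Theorem~\ref{th:law}(a) cannot be increased for any fixed ratio. A larger exponent would carry through Theorem~\ref{th:factor} and contradict the lower bound.

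\begin{proof}
For the upper bounds take $S=\{n\}$ and $\lambda=C_0\delta$. Then $\En=m^{-1/2+o(1)}$, $k=m^{1/2+o(1)}$ and $\|\e\|_2^2=1/N$. Apply Theorem~\ref{th:factor} with $r=1$, or Lemma~\ref{lem:reg} for $\ell_1$ minimization.

For the lower bounds, constants may depend on $\rho$ and $\alpha$. By \eqref{eq:K} and $\|\cdot\|_2\le\|\cdot\|_\Sigma$, it suffices to show, uniformly in $\lambda$, that
\begin{equation}\label{eq:goal}
R_1:=\E\|\hx-\xs\|_2^2\ge m^{-1/2-o(1)},\qquad
R_\infty:=\E\|\bar{\x}-\xs\|_2^2\ge m^{-1/2-o(1)}(\sqrt m/N)^\theta .
\end{equation}
Note that $R_1\ge R_\infty$. The argument for $R_1$ also covers $\ell_1$ minimization, with $\W=I$, $L=m$ and $\tau_0=m^{-1/2}$ below.

\emph{Large penalties: $\lambda\ge m^{-1/4}$.} W.h.p.\ $\|\bxi\|_\infty\le\lambda/2$, so comparing objective values gives $\|\hx\|_1\le3\|\xs\|_1=6$. By \eqref{eq:re}, $g_n=1-\hat x_n+O(\delta)$. Either $\hat x_n\le0$ or $g_n=\lambda$. In both cases $1-\hat x_n\ge m^{-1/4}/2$. This bias gives $R_\infty\ge cm^{-1/2}$.

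\emph{Small penalties: $\lambda\le\frac18\sqrt{\log(m)/L}$.} Fix $\W$ with at least $L/2$ nonzero weights, and fix a set $J$ with $|J|\le m^{0.9}$. Let $\x^J$ be the Lasso restricted to $J$, and put $\bs r=\W(\y-\A\x^J)$. Then $\|\bs r\|_2$ is at least the distance from $\y$ to the span of $\A_J$ on the sampled rows. Given $\A$, the square of this distance is noncentral chi-square with at least $L/2-m^{0.9}$ degrees of freedom. So $\|\bs r\|_2\ge\sqrt L/2$ except with probability $e^{-cm}$.

At least $m/2$ columns lie outside $J\cup G\cup\{n\}$. They are independent standard Gaussian vectors, independent of $\bs r$. If $\hx$ has support $J$, all of them satisfy $|\langle\bs a_j,\bs r\rangle|\le\lambda L$. The probability of this is at most
\[
e^{-cm}+\big(1-Q(2\lambda\sqrt L)\big)^{m/2}\le\exp(-m^{0.95}).
\]
A union bound over $J$ gives $\sum_jp_j\ge m^{0.9}/2$. By \eqref{eq:stein}, $R_\infty\ge(\sum_jp_j)^2/(2mn)\ge cm^{-0.2}$.

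\emph{Intermediate penalties.} The proofs of Lemmas~\ref{lem:reg} and~\ref{lem:cav} apply to any $\lambda\ge c\delta$ and any $\En$ with $s\lambda^2+\lambda\|\e\|_1\le\En\le\ell^{-8}$, provided that \eqref{eq:noise} holds w.h.p. We check these conditions for $\En=m^{-c_1}$, with $c_1>0$ small.

We have $\bxi=\tau\bs\zeta+(\bs F^T\W\z/L)\bs1_G$. The second term contributes at most $C\delta\|\vv\|_\Sigma$ to $\langle\bxi,\vv\rangle$. Since $\lambda/\tau\ge c\sqrt{\log m}$, w.h.p.\ at most $m^{1-c}$ indices have $\tau|\zeta_j|>\lambda/2$. They contribute at most $C\delta m^{(1-c)/2}\|\vv\|_2$. The other indices contribute at most $\lambda\|\vv\|_1/2$. This proves \eqref{eq:noise}, and the remaining conditions follow from the range of $\lambda$.

Put $\tau_0=\sqrt{(1+\rho)/L}$. By Lemma~\ref{lem:w}(b) and \eqref{eq:soft}, w.h.p.\ for all $j<n$,
\[
(1+o(1))\hat x_j=\soft\big(h\,1\{j\in G\}+\tau_0\zeta_j+O(\omega)\big),
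\]
where $h$ is now a scalar. Define $t_0$ by $NQ(t_0)=\sqrt m/\ell$. We claim that $\lambda-h\le\tau_0(t_0+1)$ w.h.p. If not, the only positive coordinates in $G$ have $\zeta_j>t_0$. W.h.p.\ there are at most $2\sqrt m/\ell$ of these, each of size at most $C\delta$, so their sum is $o(1)$. This contradicts $|1-\sum_{j\in G}\hat x_j|\le\|\D\|_\Sigma=o(1)$.

Let $t=\min\{\lambda/\tau_0,\,t_0+1\}$. Then $c\log m\le t^2\le C\log m$ and $e^{-t^2/2}\ge m^{-o(1)}\sqrt m/N$. If $t=\lambda/\tau_0$, let $J$ be the complement of $G\cup\{n\}$. Otherwise let $J=G$, and note that the claim then gives $h\ge0$. In both cases $J$ is deterministic, $|J|\ge N-1$, and w.h.p.
\begin{equation}\label{eq:env}
\hat x_j\ge\tau_0\big[\tfrac12(\zeta_j-t-1)_+-2(-\zeta_j-t+1)_+\big]\quad\text{for }j\in J .
\end{equation}
Hence $\E\|\hx_J\|_2^2\ge cN\tau_0^2Q(t+2)\ge m^{-1/2-o(1)}$.

To bound $\bar x_j$, test it against
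\[
\psi=\exp\Big(a\frac{\langle\bs\phi_j,\z\rangle}{\|\z\|_2}-\frac{a^2}2\Big),\qquad a=\frac{t\sqrt\gamma}{1+\gamma},\qquad\E\psi^2=e^{a^2}.
\]
Under the measure with density $\psi$, and given $(\W,\z)$, the variable $\zeta_j$ is normal with variance one and mean $a\langle\q,\z\rangle/\|\z\|_2$. By Lemma~\ref{lem:w}(b), this mean is w.h.p.\ $a\sqrt\gamma+o(1)=t\gamma/(1+\gamma)+o(1)$. The negative term in \eqref{eq:env} therefore has polynomially smaller expectation than the positive term. Since $\psi$ does not depend on the resampling,
\[
\E[\psi\bar x_j]=\E[\psi\hat x_j]\ge m^{-1/2-o(1)}\exp\Big(-\frac{t^2}{2(1+\gamma)^2}\Big).
\]
Cauchy--Schwarz and $2/(1+\gamma)=1+\theta$ now give
\[
\E\bar x_j^2\ge m^{-1-o(1)}e^{-t^2/(1+\gamma)}\ge m^{-1-o(1)}(\sqrt m/N)^{1+\theta}.
\]
Summing over $J$ yields $\E\|\bar{\x}_J\|_2^2\ge m^{-1/2-o(1)}(\sqrt m/N)^\theta$. Finally, $\|\xs_J\|_2^2\le1/N$ is polynomially smaller than both second moments, because $\theta<1$ and $\alpha>1/2$. The triangle inequality proves \eqref{eq:goal}.
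\end{proof}

\section{Conclusion}
For Gaussian designs and the usual penalty, the instability that Bagging exploits in the Lasso is measured by the selection probabilities. The variance of a coordinate is multiplied by at most $1/K+Cp_j^{1/(1+2L/m)}$. When many similar columns compete for a small part of the support, these probabilities are polynomially small. In the one-factor family studied here, both recommendations of~\cite{lct}, a lower ratio and more estimates, then improve the exponent of the optimally tuned error.

The lower bounds of Theorem~\ref{th:law}(b) are proved only for effective sparsity up to $L^{2/3}/\ell^2$. For a general covariance and a constant ratio, our upper and lower exponents need not coincide. The gains in convergence rate use correlated columns, and we claim none for independent columns.

\end{document}
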